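# Why Only Canonicalisation Beats Ensembles at Enforcing Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-agnostic symmetrisation, a trained model is made invariant to a group $G$ by evaluating it on transformed copies of the input. An ensemble of $N$ random copies divides the squared deviation from invariance by $N$. Recent work showed that exact invariance needs all $|G|$ copies when they are combined by a fixed linear average. This leaves open what nonlinear, adaptive or input-dependent methods can achieve. We settle that question for every action of a finite group. Any method that improves on the ensemble's guarantee of $1/N$, even by a constant factor, yields a canonical form with polynomial overhead, and hence exact invariance from one evaluation. In particular, no polynomial-time method beats the ensemble on graphs unless graph isomorphism is in RP. Finally, when the action is available only as a black box, we show that exact invariance costs $\sqrt{|G|}$ operations up to a logarithmic factor, with a lower bound that holds for all learning algorithms.

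## 1 Introduction

Many prediction tasks have a symmetry that the trained model does not respect. Ensembling is a simple remedy: with data augmentation, an infinite ensemble can be invariant although none of its members is (Gerken and Kessel, 2024). Weltevrede et al. (2025) use this to explain why ensembles of distilled policies generalise. Their teacher may be arbitrary outside the training contexts. Their bound has two terms, one for the part of the symmetry that a subgroup fails to cover, and a Monte Carlo term of order $1/\sqrt N$ for using only $N$ members.

It is natural to ask what it costs to remove the Monte Carlo term. Tahmasebi and Weber (2026) raised the general question of whether approximate symmetry is easier to enforce than exact symmetry. For linear averages with input-independent weights, they proved that the two require $O(\log|G|)$ and $|G|$ evaluations respectively. However, frame averaging and canonicalisation, the main model-agnostic methods for exact invariance, are input-dependent. Tahmasebi and Weber exclude input-dependent schemes and note that their complexity measure is ill-defined for them. Moreover, Soleymani et al. (2025) obtain exact invariance in polynomial time for kernel regression. So it has remained open whether the separation is real or an artefact of linear averaging.

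In this paper, we answer this question with a lower bound that matches the Monte Carlo term. A run of any symmetrisation method from a random point of an orbit is a statistical estimate from $N$ samples, and so it has at least the variance of an ensemble. Two runs can hide this variance only by evaluating the model at the same point. We show that even a small chance of such a meeting can be amplified into an exact canonical form. Our contributions are:

- We prove a dichotomy for all nonlinear, adaptive and randomised methods. Either the ensemble's guarantee is optimal, including its constant, or the action can be canonicalised efficiently. Exact invariance likewise forces canonicalisation on all but $O(\sqrt N)$ orbits (Theorem 1).
- We show that exact invariance never needs more than about $\sqrt{|G|}$ group operations, or $\sqrt{[G:B]}$ if a subgroup $B$ can already be canonicalised. For black-box actions, $\sqrt{|G|}$ operations are also necessary, for every finite group and every learning algorithm (Theorems 2 and 3).

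## 2 Background

### 2.1 Symmetry groups

A finite group $G$ acts on a set of inputs $X\subseteq\{0,1\}^d$. A *model* is a function $f:X\to[0,1]$, and it is *Boolean* if its values are $0$ or $1$. It is *invariant* if it is constant on every orbit $O=Gx$. We measure its *invariance error* on $O$ by
$$V_O(f)=\operatorname{Var} f(x)=\tfrac12\,\mathbb E\,(f(x)-f(x'))^2 .$$
Here and in similar expressions below, $x$ and $x'$ are independent and uniform on $O$.

We assume a numbering of the group, that is, a bijection $\Gamma:\mathbb Z_{|G|}\to G$. A *group operation* is a multiplication in $G$, an evaluation of $\Gamma$, or the application of a group element to an input. Randomised algorithms may draw uniform integers from any range.

### 2.2 Averaging complexity

An *averaging scheme* maps $f$ to $\sum_g w(g)f(gx)$, with weights that sum to one and do not depend on $x$. Tahmasebi and Weber (2026) show that $O(\log|G|/\varepsilon)$ nonzero weights suffice to shrink the invariance error of every model by a factor $\varepsilon$. They also show that exact invariance needs all $|G|$ weights, once the action is faithful and the model class contains polynomials of high enough degree.

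### 2.3 Ensembles and invariance

The *ensemble* of $f$ is $\hat f(x)=\frac1N\sum_{i=1}^N f(g_ix)$, where $g_1,\dots,g_N$ are independent and uniform in $G$. It estimates the invariant function $\bar f(x)=\mathbb E_g f(gx)$. The *rounded ensemble* is the classifier $\mathbf 1[\hat f(x)>\theta]$, with $\theta$ uniform in $(0,1)$. The following facts are standard.

**Ensemble bounds.** *For every model $f$ and orbit $O$:*

1. *$\mathbb E\,V_O(\hat f)=V_O(f)/N$.*
2. *The rounded ensemble labels $x$ and $x'$ differently with probability at most $1/\sqrt{2N}$.*
3. *With probability at least $1-\delta$, $\max_X|\hat f-\bar f|\le\sqrt{\ln(2|X|/\delta)/(2N)}$.*

*Proof.* See Appendix D.1. ∎

## 3 Related work

Invariance of ensembles under data augmentation was proved by Gerken and Kessel (2024) for infinitely wide networks, and more generally by Nordenfors and Flinth (2024). From Weltevrede et al. (2025) we take the role of subgroup size. Their setting, like ours, also involves ensemble size and a model that is correct on the data but arbitrary elsewhere. We do not need their kernel analysis. Tahmasebi et al. (2026) extend the separation between approximate and exact averaging to data augmentation. Input-dependent methods include frames (Puny et al., 2022), learned canonicalisation (Kaba et al., 2023), probabilistic symmetrisation (Kim et al., 2023) and weighted frames (Dym et al., 2024). Closest to Theorem 1, Ma et al. (2024) show that frames correspond to set-valued canonical forms. That correspondence uses the exact equivariance of a frame, whereas we assume only an error guarantee.

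Several of our tools come from other areas. Benjamini et al. (2005) use the overlap of two runs to bound how rarely the bits of a Boolean function can be read, and use cycles of random maps for a square-root upper bound. Random thresholds, and the optimality of their $1/\sqrt N$ rate for coin flips, appear in Impagliazzo et al. (2022). Composing random maps until they coalesce is the device of Propp and Wilson (1996). Cycle finding is due to Pollard (1978), and our black-box model follows Shoup (1997). Square-root algorithms are known for synchronising, with some error, in cyclic groups (Dinur et al., 2018), and for isomorphism testing (Rosenbaum, 2013). To our knowledge, the reduction from approximate symmetrisation to exact canonicalisation is new.

## 4 Invariance through model queries

In this section, we keep the black-box access to the model used by Tahmasebi and Weber (2026), and remove their restrictions on how queries are chosen and combined.

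**Definition 1 (Symmetriser).** *A symmetriser $S$ with $N$ queries draws a random seed $\omega$ once. On input $x$, it chooses up to $N$ elements $g_i\in G$ and receives the answers $f(g_ix)$. Each choice may depend on $\omega$, $x$ and the earlier answers. It then outputs a value $S_\omega f(x)\in[0,1]$. We require only that it outputs $0$ if all answers are $0$, and $1$ if all answers are $1$.*

**Definition 2 (Contraction factor).** *For an orbit $O$, $\varepsilon_S(O)$ is the least $\varepsilon\ge0$ such that $\mathbb E_\omega V_O(S_\omega f)\le\varepsilon\,V_O(f)$ for every Boolean model $f$.*

**Definition 3 (Canonicaliser).** *A map $K:X\to G$ canonicalises an orbit $O$ if $K(x)x$ is the same point for all $x\in O$. It is a canonicaliser if it canonicalises every orbit.*

**Example.** Let $G$ permute the vertices of a graph. Averaging over $N$ random orderings, as in relational pooling (Murphy et al., 2019), has $\varepsilon_S(O)\le1/N$. A symmetriser could instead take a median, propose orderings with a second network, or search for the ordering on which the model is most confident. Averaging schemes with negative weights are also covered, since clipping to $[0,1]$ does not increase $V_O$. A canonicaliser is a canonical labelling of the graph.

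### 4.1 Beating the ensemble

The next theorem shows what any improvement on the ensemble must contain.

**Theorem 1.** *Let $S$ be a symmetriser with $N$ queries, let $\gamma,\delta\in(0,1)$, and put*
$$L=\big\lceil 32N^3\gamma^{-2}\ln(|X|/\delta)\big\rceil .$$
*There is a random map $K:X\to G$ that can be evaluated without any model, using $L$ simulated runs of $S$, $L$ linear hashes and $O(LN)$ group operations. With probability at least $1-\delta$, it canonicalises all of the following orbits simultaneously.*

1. *Every orbit with $\varepsilon_S(O)\le(1-\gamma)/N$.*
2. *If $S$ outputs labels in $\{0,1\}$: every orbit on which $\Pr[S_\omega f(x)\ne S_\omega f(x')]\le(1-\gamma)/(4\sqrt N)$ for all Boolean $f$.*
3. *If, for each Boolean $f$, the function $S_\omega f$ is invariant with probability at least $\gamma$: every orbit outside a fixed set of at most $16\sqrt N\ln(2/\gamma)$ orbits.*

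*Proof sketch.* We run $S$ on a model whose values are independent coin flips of bias $t$. The mean output moves from $0$ to $1$ as $t$ does, so the Cramér–Rao inequality forces the variance of an ensemble. Under each hypothesis, two runs must therefore share a query with noticeable probability. Following a random query then merges two points of an orbit with probability at least $\gamma^2/(32N^3)$, and $L$ rounds merge the whole orbit. The full proof is in Appendix A. ∎

The converse also holds.

**Proposition 1.** *Let $K:X\to G$ be a random map that is a canonicaliser with probability at least $1-\delta$. There is a symmetriser with one query and one evaluation of $K$ that, with probability at least $1-\delta$, makes every model invariant. It has $\varepsilon_S(O)\le\delta$ on every orbit, and $S_\omega f(x)$ has the law of $f(gx)$ for uniform $g$.*

*Proof.* See Appendix A.4. ∎

The last property means that expected risk is unchanged on any invariant data distribution. Together, these results give two insights:

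1. If the action cannot be canonicalised efficiently, no efficient rule for choosing or combining queries improves on the guarantee of the plain ensemble.
2. If it can, one query gives exact invariance. Up to polynomial overhead, there is no regime in between.

The exceptional orbits in part 3 cannot be avoided. If $\max_X|\hat f-\bar f|\le\eta$, the rounded ensemble is invariant unless $\theta$ lies within $\eta$ of a value of $\bar f$. By the third ensemble bound, it therefore handles on the order of $\sqrt{N/\ln|X|}$ orbits with constant probability and no canonicalisation.

## 5 The cost of exact invariance

We first apply Theorem 1 to two explicit actions. We then give unconditional bounds for actions that are available only as a black box.

### 5.1 Graphs and cyclic groups

**Corollary 1.** *Consider a polynomial-time symmetriser and $\gamma\ge1/\mathrm{poly}(n)$. Suppose it meets condition 1 of Theorem 1 on every orbit, or condition 2 on every orbit, or the hypothesis of part 3.*

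1. *If the inputs are $n$-vertex graphs with an $n$-bit global feature, and $G$ permutes the vertices, then graph isomorphism is in RP.*
2. *Let $C=\langle a\rangle$ be a cyclic group of known order $q$, with $n$-bit elements and efficient multiplication. If $\mathbb Z_q$ acts on $C\times\{0,1\}^n$ by $k\cdot(u,z)=(a^ku,z)$, then discrete logarithms in $C$ can be computed in randomised polynomial time.*

*Proof.* Draw $K$ from Theorem 1 with $\delta=1/4$, and draw $z\in\{0,1\}^n$ uniformly. Different values of $z$ give different orbits, so a fixed graph or element of $C$, paired with $z$, lies in an exceptional orbit with probability at most $\mathrm{poly}(n)2^{-n}$.

Given graphs $A$ and $A'$, accept if $K$ moves $(A,z)$ and $(A',z)$ to the same point. Non-isomorphic graphs are never accepted, and isomorphic ones are accepted with probability at least $3/4-o(1)$. For the second claim, $\log_a u=K(1,z)-K(u,z)$ whenever $K$ canonicalises $C\times\{z\}$. ∎

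For graphs the gap is at most quasipolynomial, by Babai (2019). Some hardness assumption is needed for any explicit action, because $\mathrm P=\mathrm{NP}$ would let us find the lexicographically least point of an orbit.

### 5.2 Black-box actions

An algorithm is *generic* if it knows $G$ but accesses inputs only through *inspections*. To inspect, it selects $g\in G$ and one of the inputs $x$ it has been given, and receives the string $gx$. Reading $x$ itself counts as an inspection, and so does a model query. For the lower bounds we use $d_G=\lceil5\log_2|G|\rceil+1$.

**Theorem 2.** *Let $G$ be any finite group.*

1. *For any action, suppose a canonicaliser for a subgroup $B\le G$ is given. There is a random map that is a canonicaliser for $G$ with probability at least $1-\delta$, and that uses*
$$O\big(\sqrt{[G:B]}\,\ln(2|X|/\delta)\big)$$
*group operations and calls to the given canonicaliser. Its other time and memory costs exceed this by a factor $\mathrm{poly}(d,\log|G|)$. For the trivial subgroup, it is generic.*
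2. *Suppose a generic symmetriser with $N$ queries and $T\ge N$ inspections has contraction factor at most $\varepsilon$ for every free transitive action on a subset of $\{0,1\}^{d_G}$. Then*
$$\varepsilon\ \ge\ \frac1N\Big(1-\frac{3T^2}{|G|}\Big).$$

*Proof.* See Appendix B. ∎

Thus the ensemble is optimal up to a factor $1-o(1)$ when $T=o(\sqrt{|G|})$. With $O(\sqrt{|G|}\log|G|)$ inspections, Proposition 1 gives exact invariance. This is quadratically cheaper than the best exact averaging scheme.

#### 5.2.1 Retraining does not help

One might instead train or distil a new model that is invariant by construction. The next theorem covers every such procedure that is generic.

A *first-bit task* consists of an action on some $X\subseteq\{0,1\}^{d_G}$, an invariant distribution $D$, and an invariant target that equals the first bit of $x$ on the support of $D$. A generic learner with budget $T$ receives any number of labelled examples, makes at most $T$ inspections, and outputs a deterministic classifier. The classifier may make $T$ further inspections per prediction, starting from its input or from the training examples.

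**Theorem 3.** *Let $1\le T\le\sqrt{|G|}/20$. For every generic learner with budget $T$, there is a first-bit task on which, with probability greater than $1/4$, its classifier is either not invariant on $X$ or has error at least $1/2$.*

*Proof.* See Appendix C. ∎

These tasks are trivial without the invariance requirement. The ensemble of $f(x)=x_1$ has zero error, and $O(\log|G|/\eta^2)$ members bring it within $\eta$ of an invariant function at every input, with high probability. Theorem 2 and Proposition 1 give zero error and exact invariance with $O(\sqrt{|G|}\log|G|)$ inspections, so Theorem 3 is tight up to the logarithm.

## 6 Discussion and limitations

Our lower bounds concern guarantees over a class of models. For a particular smooth model, a quadrature rule can still do better than a random ensemble. The class need not be large, however: parts 1 and 2 of Theorem 1 use their hypotheses only on a family with $2N+1$ real parameters (Appendix A.5).

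Theorem 1 applies to methods that see the model through its values on the orbit of the input. It does not cover methods that examine the model's weights. Theorem 3 has no such restriction, but it treats the action as a black box. We do not prove a separation in which both the model and the action are given explicitly.

Finally, we treat finite groups only, and our canonicalisers have no continuity properties. We have not optimised the factor $N^3$ in Theorem 1, and we report no experiments.

## 7 Conclusion

We determined what it takes to improve on an ensemble when enforcing symmetry through model queries. Any improvement on the factor $1/N$ is as hard as canonicalisation, which in turn gives exact invariance. For black-box actions, the transition happens at about $\sqrt{|G|}$ operations. The exponential gap between approximate and exact symmetry therefore survives beyond linear averaging, with $\sqrt{|G|}$ in place of $|G|$.

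## Appendix A: Proof of Theorem 1

### A.1 Two runs on a random model

All our lower bounds use the following experiment. Each point of an orbit $O$ carries a bit, which equals $1$ with probability $t$. It may also carry a *tag* from a finite set, whose law does not depend on $t$. All bits and tags are independent. Tags are used only in Appendices B and C.

A deterministic procedure starts at $x\in O$ and adaptively reads tags and at most $N$ bits. It outputs $h(x)\in[0,1]$. Let $Q$ be the set of points at which it reads anything. For uniform $x$, define
$$m(t)=\mathbb E\,h(x),\qquad v(t)=\operatorname{Var}h(x),\qquad e(t)=\mathbb E\,V_O(h),$$
where $m$ and $v$ are taken over $x$, the bits and the tags.

Let $(h,Q)$ and $(h',Q')$ come from two fully independent copies of the experiment, and put $c(t)=\Pr[Q\cap Q'\neq\emptyset]$. We write $\mathbb E_t$ for expectation under the arcsine density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$.

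**Sequential Cramér–Rao inequality (Wolfowitz, 1947).** *For $0<t<1$,*
$$|m'(t)|\le\sqrt{\frac{N\,v(t)}{t(1-t)}}.\tag{1}$$

*Proof.* A proof in our notation is in Appendix D.2. ∎

The first lemma says that variance shows up as invariance error unless the runs overlap.

**Lemma 1.** $\;e(t)\ \ge\ v(t)-\tfrac12\mathbb E\big[(h-h')^2\,\mathbf 1[Q\cap Q'\ne\emptyset]\big]\ \ge\ v(t)-\tfrac12c(t).$

*Proof.* A *transcript* $\tau$ lists the starting point and everything read. Let $p(\tau)$ be its probability, and let $h(\tau)$ and $Q(\tau)$ be its output and read set.

Consider two runs with independent starting points and the *same* bits and tags. If $Q(\tau)\cap Q(\tau')=\emptyset$, the two transcripts constrain independent variables, so they occur together with probability $p(\tau)p(\tau')$. Dropping all other pairs gives
$$e(t)\ge\tfrac12\sum_{Q(\tau)\cap Q(\tau')=\emptyset}p(\tau)p(\tau')\,\big(h(\tau)-h(\tau')\big)^2 .$$
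The same expression summed over all pairs equals $v(t)$, which proves the first inequality. The second follows from $|h-h'|\le1$. ∎

**Lemma 2.** *If $h\in\{0,1\}$, then*
$$\mathbb E_t\,v(t)\ge\frac1{\pi\sqrt N}\int_{m(0)}^{m(1)}\sqrt{u(1-u)}\,du .$$
*If also $m(0)=0$ and $m(1)=1$, the right-hand side equals $1/(8\sqrt N)$.*

*Proof.* Here $v=m(1-m)$. Substituting $u=m(t)$ and using (1), the integral equals
$$\int_0^1m'(t)\sqrt{v(t)}\,dt\le\sqrt N\int_0^1\frac{v(t)}{\sqrt{t(1-t)}}\,dt=\pi\sqrt N\,\mathbb E_t\,v(t).$$
Finally, $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$. ∎

### A.2 From overlap to canonicalisation

For a fixed seed $\omega$, the symmetriser is a procedure of the above kind, with the bits as model values. We write $m_\omega,v_\omega,e_\omega,c_\omega$ for its quantities on an orbit $O$, and put
$$\bar c_\omega(O)=\mathbb E_t\,c_\omega(t),\qquad \bar c(O)=\mathbb E_\omega\,\bar c_\omega(O).$$
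The *merging probability* of a random map $W:X\to G$ on $O$ is $\Pr[W(x)x=W(x')x']$, taken over $W$, $x$ and $x'$.

**Lemma 3.** *There is a random map $W$, evaluated by one simulated run of $S$, whose merging probability on every orbit $O$ is at least $\bar c(O)/N^2$.*

*Proof.* Independently draw a seed $\omega$, a uniform index $i\in\{1,\dots,N\}$ and a string $b\in\{0,1\}^N$. The string consists of independent flips of bias $t$, with $t$ drawn from the arcsine law. Equivalently, $b_{j+1}=1$ with probability $(b_1+\dots+b_j+\frac12)/(j+1)$, so $b$ can be sampled with integers.

On input $x$, simulate $S_\omega$. Answer its query at the $j$-th distinct point with $b_j$, and answer repeated points consistently. Let $W(x)$ be the group element that first reaches the $i$-th distinct point, or the identity if there is no such point.

Fix $\omega$ and $t$. For uniform $x$, the simulated transcript has the same law as in the experiment of A.1. Let $r_{b,i}(z)=\Pr_x[W(x)x=z]$. Then $\mathbb E_{b,i}\,r_{b,i}(z)\ge\Pr[z\in Q]/N$. By Jensen's inequality, the merging probability given $\omega$ and $t$ is
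$$\mathbb E_{b,i}\sum_z r_{b,i}(z)^2\ge\frac1{N^2}\sum_z\Pr[z\in Q]^2=\frac{\mathbb E|Q\cap Q'|}{N^2}\ge\frac{c_\omega(t)}{N^2}.$$
Averaging over $\omega$ and $t$ completes the proof. ∎

To amplify merging, we use the linear hash
$$H(x)=\Gamma\Big(a_0+\sum_{j=1}^d a_jx_j \bmod |G|\Big),\tag{2}$$
with independent uniform coefficients. For $x\ne x'$, the difference of the two sums contains some $\pm a_j$, so it is uniform. The coefficient $a_0$ makes the first sum uniform and independent of that difference. Hence $H(x)$ and $H(x')$ are independent and uniform in $G$.

**Lemma 4.** *Let $W$ be a random map, let $\rho>0$, and let $L\ge\rho^{-1}\ln(|X|/\delta)$. From $L$ independent copies of $W$ and $H$, one obtains a map $K$ that, with probability at least $1-\delta$, canonicalises every orbit on which $W$ has merging probability at least $\rho$.*

*Proof.* One round sends a point $x$ to $y=H(x)x$ and then to $W(y)y$. Compose $L$ independent rounds, and let $K(x)$ be the product of the group elements applied along the way.

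Take two distinct points of one of the stated orbits. The first half of a round sends them to independent uniform points of that orbit, so the second half merges them with probability at least $\rho$. This holds conditionally on all earlier rounds, and merged points stay merged. The two points therefore end apart with probability at most $e^{-\rho L}\le\delta/|X|$. Now fix a base point in each such orbit, and take a union bound over the at most $|X|$ pairs formed by a point and its base point. ∎

### A.3 Completing the proof

By Lemmas 3 and 4, it suffices to show that $\bar c(O)\ge\gamma^2/(32N)$ for every orbit listed in Theorem 1. Definition 1 gives $m_\omega(0)=0$ and $m_\omega(1)=1$.

**Part 1.** Integrating (1), averaging over $\omega$ and applying Jensen's inequality gives
$$1\le\int_0^1\sqrt{\frac{N\,\mathbb E_\omega v_\omega(t)}{t(1-t)}}\,dt.\tag{3}$$
The random model satisfies $\mathbb E\,V_O(f)\le t(1-t)$. So the hypothesis and Lemma 1 give
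$$\mathbb E_\omega v_\omega(t)\le\frac{1-\gamma}{N}\,t(1-t)+\tfrac12\mathbb E_\omega c_\omega(t).$$
Substitute this into (3), and use $\sqrt{a+b}\le\sqrt a+\sqrt b$ and Jensen's inequality again:
$$1\le\sqrt{1-\gamma}+\pi\,\mathbb E_t\sqrt{N\,\mathbb E_\omega c_\omega(t)/2}\ \le\ 1-\frac\gamma2+\pi\sqrt{N\bar c(O)/2}.$$
Hence $\bar c(O)\ge\gamma^2/(2\pi^2N)\ge\gamma^2/(32N)$.

**Part 2.** For label outputs, the probability of disagreement at $x$ and $x'$ is $2e_\omega(t)$. Lemmas 1 and 2 give, for every seed,
$$\mathbb E_t\,2e_\omega(t)\ge\frac1{4\sqrt N}-\bar c_\omega(O).\tag{4}$$
Averaging over $\omega$ and using the hypothesis gives $\bar c(O)\ge\gamma/(4\sqrt N)$, which suffices.

**Part 3.** Round the output of $S$ at $1/2$. This preserves its queries, the requirement in Definition 1, and invariance. Draw an independent arcsine bias for each orbit, and then draw the model values independently with those biases.

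Call an orbit *poor* for $\omega$ if $\bar c_\omega(O)<1/(8\sqrt N)$, and let $n_\omega$ be the number of poor orbits. By (4), $S_\omega f$ is nonconstant on a poor orbit with probability at least $1/(8\sqrt N)$. For fixed $\omega$ these events are independent across orbits, because queries stay in the orbit of the input. Therefore
$$\gamma\le\mathbb E_\omega\exp\big(-n_\omega/(8\sqrt N)\big).$$

Put $n^*=8\sqrt N\ln(2/\gamma)$. The last inequality shows that the event $E=\{n_\omega\le n^*\}$ has probability at least $\gamma/2$. Since $\sum_O\Pr[O\text{ is poor}\mid E]\le n^*$, at most $2n^*$ orbits are poor with conditional probability above $1/2$. Every other orbit satisfies
$$\bar c(O)\ge\frac\gamma2\cdot\frac12\cdot\frac1{8\sqrt N}\ge\frac{\gamma^2}{32N}.\qquad\blacksquare$$

### A.4 Proof of Proposition 1

Write $k(x)=K(x)x$, draw an independent hash $H$ as in (2), and output $f\big(H(k(x))\,k(x)\big)$. The queried point is uniform on the orbit of $x$, and it is constant on orbits whenever $K$ is a canonicaliser. If $k(x)\ne k(x')$, the two queried points are independent and uniform. So the expected invariance error is $\Pr[k(x)\ne k(x')]\,V_O(f)\le\delta\,V_O(f)$. ∎

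### A.5 A small class of models suffices

The quantity $e_\omega(t)$ involves two runs, and hence at most $2N$ model values. It is unchanged if the values are only $2N$-wise independent.

Read $x$ as an integer, and let $f(x)=1$ when the fractional part of $\sum_{j<2N}\alpha_jx^j$ is below $t$. Take the $\alpha_j$ independent and uniform in $[0,1)$. For at most $2N$ distinct inputs, the integer Vandermonde matrix has full row rank. It therefore defines a surjective homomorphism of tori, which preserves the uniform law. So the values of $f$ are $2N$-wise independent with bias $t$, and parts 1 and 2 need their hypotheses only for these models.

## Appendix B: Proof of Theorem 2

### B.1 The upper bound

By Lemma 4, it suffices to construct a map with merging probability at least $1/3$ that uses $O(\sqrt M)$ operations, where $M=[G:B]$. Let $k_B(x)$ be the canonical point of the $B$-orbit of $x$. On each $G$-orbit, $k_B$ takes at most $M$ values.

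Put $J=\lceil3\sqrt M\rceil+1$, and for now let $F:X\to G$ be a fully random function. On input $x$, compute
$$z_1=k_B(x),\qquad z_{j+1}=k_B\big(F(z_j)z_j\big).$$
If $z_1,\dots,z_J$ contains a repetition, the walk has closed a cycle. In that case, move $x$ to the lexicographically least point of the cycle. Otherwise, leave $x$ where it is. The required group element is accumulated along the walk.

Let $q$ be the law of $k_B(x)$ for uniform $x\in O$. Interleave the untruncated walks from $x$ and $x'$ as $z_1,z_1',z_2,z_2',\dots$. Up to and including its first repetition, this sequence is distributed as independent draws from $q$, because each step evaluates $F$ at a new point. By exchangeability, given the time of the first repetition, the earlier position that it repeats is uniform. At least half of the earlier positions belong to the other walk. So with probability at least $1/2$, the walks meet and share their cycle.

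By Maclaurin's inequality, the chance that $J$ draws from $q$ are distinct is largest when $q$ is uniform on $M$ points. It is therefore at most $e^{-J(J-1)/(2M)}\le e^{-9/2}$. The merging probability is thus at least $1/2-2e^{-9/2}>0.47$.

It remains to store $F$ compactly, which we do by table hashing in the style of Siegel (2004). Take $r=\lceil\log_2(16J)\rceil$ tables, each with $4J$ independent uniform entries in $\mathbb Z_{|G|}$. Index each table by its own linear hash modulo $4J$, formed as in (2). Let $F(x)$ be $\Gamma$ applied to the sum of the $r$ selected entries.

Fix a set of at most $2J$ inputs. In each table, a given input shares its cell with another with probability at most $1/2$. So with probability at least $1-2J\,2^{-r}\ge7/8$, every input has a cell to itself in some table. In that case, their values under $F$ are independent and uniform.

For fixed $x$ and $x'$, merging is a disjoint union of events that each prescribe at most $2J$ values of $F$. Each such event keeps at least $7/8$ of its probability under a fully random function. The merging probability is therefore at least $0.47\cdot7/8>1/3$. ∎

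### B.2 The lower bound

For generic procedures, Lemma 1 takes a multiplicative form.

**Lemma 5.** *In the experiment of A.1, let $O$ be a free orbit with identically distributed tags. Suppose the procedure learns about $x$ only by reading at points $gx$, for at most $T$ elements $g$. Then $e(t)\ge(1-T^2/|G|)\,v(t)$.*

*Proof.* Let $A\subseteq G$ be the set of elements used, so that $Q=Ax$. The bits and tags at the points $(gx)_{g\in G}$ have the same joint law for every $x$. Hence $(h,A)$ is independent of $x$. Given $(h,A,h',A')$, the sets $Ax$ and $A'x'$ intersect with probability at most $T^2/|G|$. The term subtracted in the first inequality of Lemma 1 is therefore at most $(T^2/|G|)\,v(t)$. ∎

Put $\beta=T^2/|G|$. We may assume $\beta<1/3$, since otherwise the claim is trivial. Take one free orbit, and give its points independent uniform tags in $\{0,1\}^{d_G}$. Run the symmetriser with the tags as input strings and the bits as model values. If tags coincide, we still enforce its budgets and the output rule of Definition 1.

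Some two tags coincide with probability $\zeta\le|G|^2\,2^{-d_G-1}\le1/(4|G|^3)$. When none do, we have a free transitive action on a set of strings, and the hypothesis applies. Since always $V_O\le1/4$, Lemma 5 gives
$$(1-\beta)\,\mathbb E_\omega v_\omega(t)\le\varepsilon\,t(1-t)+\zeta/4 .$$
Substituting into (3) and using $N\le|G|$,
$$\sqrt{1-\beta}\le\sqrt{N\varepsilon}+\frac\pi2\sqrt{N\zeta}\le\sqrt{N\varepsilon}+\frac1{|G|}.$$
Hence $N\varepsilon\ge1-\beta-2/|G|\ge1-3T^2/|G|$. ∎

## Appendix C: Proof of Theorem 3

The hypothesis gives $|G|\ge400T^2$. Take $|G|+2$ free orbits. The string of each point is a bit followed by an independent uniform tag of length $d_G-1$.

Two *data orbits* $O^0$ and $O^1$ have all their bits equal to $0$ and $1$ respectively. Each of the other $|G|$ *unseen orbits* has its own independent arcsine bias, and independent bits with that bias. Let $D$ be uniform on $O^0\cup O^1$, and let the target be the indicator of $O^1$. The strings are distinct, except with probability at most $2/|G|\le0.005$, and in that case this is a first-bit task.

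Say that the learner *succeeds* if its classifier $h$ is constant on every orbit and has error below $1/2$. Success forces $h=0$ on $O^0$ and $h=1$ on $O^1$. Suppose the learner succeeds with probability at least $3/4$ on every first-bit task. Then it succeeds with probability at least $0.74$ in our experiment, where we enforce its budget even if strings coincide.

Let $\Omega$ consist of the learner's randomness, its training examples, and all tags on the data orbits. Training never reaches an unseen orbit. Given $\Omega$, the classifier therefore acts on every unseen orbit as the same deterministic procedure, of the kind in Lemma 5 with $N=T$. Let $m_\Omega(t)$ be its mean output at bias $t$.

**The endpoints are far apart.** We compare a prediction at a uniform $x\in O^0$ with a prediction on a fresh orbit of bias $0$. Fix the learner's randomness and the positions of its examples. A *history* lists all inspections and answers during training and one prediction.

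A history with the fresh orbit determines the set $A\subseteq G$ of elements applied to the input, and the set $R$ of points inspected in the data orbits. Here $|A|\le T$ and $|R|\le2T$. For any $x\in O^0$ with $Ax\cap R=\emptyset$, the same history has the same probability on input $x$. This condition fails for at most a fraction $2T^2/|G|\le0.005$ of $O^0$. The two laws of histories are therefore within $0.005$ in total variation.

It follows that $\mathbb E\,m_\Omega(0)\le0.265$, and by the same argument $\mathbb E\,m_\Omega(1)\ge0.735$. Since $m_\Omega(1)-m_\Omega(0)\le1$, we obtain
$$\Pr\big[m_\Omega(1)-m_\Omega(0)\ge\tfrac18\big]\ge0.47-\tfrac18=0.345 .$$

**Some unseen orbit breaks invariance.** Fix an $\Omega$ in this event. The integral of $\sqrt{u(1-u)}$ over a subinterval of $[0,1]$ of length $1/8$ is smallest at the ends, where it exceeds $0.027$. By Lemmas 2 and 5, $h$ is nonconstant on a given unseen orbit with probability at least
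$$\mathbb E_t\,2e(t)\ge2\Big(1-\frac1{400}\Big)\frac{0.027}{\pi\sqrt T}\ge\frac1{60\sqrt T}.$$
Given $\Omega$, these events are independent across the $|G|\ge400\sqrt T$ unseen orbits. At least one occurs with probability at least $1-e^{-400/60}>0.99$.

The learner therefore fails with probability at least $0.345\cdot0.99>0.26$, which is a contradiction. ∎

## Appendix D: Repeated proofs

### D.1 The ensemble bounds

The mean of $\hat f$ on $O$ equals the value of $\bar f$ there. For fixed $x$, the values $f(g_ix)$ are independent, with mean $\bar f(x)$ and variance $V_O(f)$. This gives the first claim.

The rounded ensemble disagrees at $x$ and $x'$ with probability
$$\mathbb E|\hat f(x)-\hat f(x')|\le\sqrt{2V_O(f)/N}\le1/\sqrt{2N}.$$
The third claim is Hoeffding's inequality with a union bound over $X$. ∎

### D.2 The inequality of Wolfowitz (1947)

Consider a transcript $\tau$ that reads the bits $b_1,\dots,b_n$ at distinct points, $k$ of which equal $1$. Its probability is $w(\tau)\,t^k(1-t)^{n-k}$, where $w(\tau)$ does not depend on $t$. Differentiating the finite sum that defines $m$ gives
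$$m'(t)=\frac{\mathbb E[hZ]}{t(1-t)},\qquad Z=k-nt=\sum_{j=1}^N\mathbf 1[n\ge j]\,(b_j-t).$$
The procedure decides to read a $j$-th bit before seeing it. So the summands are martingale differences, which gives $\mathbb EZ=0$ and $\mathbb EZ^2\le Nt(1-t)$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[hZ]|=\big|\mathbb E[(h-m(t))Z]\big|\le\sqrt{v(t)\,Nt(1-t)},$$
and (1) follows. ∎
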